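\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tri}{\vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\Sh}{\mathcal{S}_h}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Uad}{\mathbb{U}_{\mathsf{ad}}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\db}{\overline{\partial}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\ddiv}{div}

\begin{document}

\title[Error estimates for a flux-corrected optimal control scheme]{A short proof of the error estimates for a flux-corrected scheme for a parabolic convection--diffusion control problem}
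\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pervolianakis's error estimates for a box-constrained parabolic convection--diffusion--reaction control problem, discretized by linear finite elements, algebraic flux correction and the backward Euler method. The domain is a convex polygon, the meshes are quasi-uniform and sufficiently fine, the initial value is approximated to second order, and the state and co-state lie in $H^1(0,T;H^2)\cap H^2(0,T;L^2)$. We treat the nonlinear scheme as the Galerkin optimality system with a small residual. This gives, uniformly in time, order $k+h^2$ in $L^2$ for the state, co-state and control, and order $k+h$ in the energy norm for the state and co-state, with constants that depend on the diffusion coefficient. The proof needs no auxiliary discrete problem, no Lipschitz estimate for the limited fluxes and no relation between the time step $k$ and the mesh size $h$. The time-integrated energy error is of order $k+h^2$ if $h\le Ck$, and this condition cannot be removed. Separately, we show that the scheme always has a solution, which is unique if $h+h^2/k$ is small.
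\end{abstract}

\maketitle

\section{Introduction}

On a bounded convex polygon $\Omega\subset\mathbb{R}^2$, consider the minimization of
\begin{equation}\label{cost}
J(y,u)=\frac12\int_0^T\!\!\int_\Omega\big((y-y_d)^2+\lambda u^2\big)\,dx\,dt,
\end{equation}
where the state $y$ is determined by
\begin{equation}\label{state}
y_t-\mu\Delta y+\bfb\cdot\nabla y+\sigma y=Bu+G\ \text{ in }\Omega\times(0,T],\qquad y|_{\partial\Omega}=0,\qquad y(0)=y^0,
\end{equation}
and the control $u(t)$ takes values in $\Uad=\{v\in L^2(\Omega):\mathsf{u_a}\le v\le\mathsf{u_b}\text{ a.e.}\}$. Here $\lambda,\mu>0$, $\sigma\ge0$ and $\mathsf{u_a}<\mathsf{u_b}$ are constants, $B$ is a bounded linear operator on $L^2(\Omega)$, and $G,y_d\in H^1(0,T;L^2(\Omega))$. The velocity $\bfb$ is Lipschitz continuous on $\overline\Omega\times[0,T]$, and $\sigma-\frac12\ddiv\bfb\ge0$.

Galerkin methods for parabolic control problems are well understood, see, e.g., \cite{MV}, and the variational discretization of \cite{Hinze} gives controls of second order in space. Dominant convection calls for stabilization. Linear stabilizations of elliptic control problems are studied in, e.g., \cite{BV,CH}. Algebraic flux correction (AFC) \cite{KT} is a nonlinear stabilization designed to retain the maximum principle. For its analysis, see \cite{BJK16,BJK17,BJKR} for steady equations, \cite{CP,JA,JK} for evolution equations and \cite{BR} for elliptic control. Pervolianakis \cite{P} applied it to \eqref{cost}--\eqref{state}. His main error estimate, \cite[Theorem 3.5]{P}, is the subject of this paper.

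\subsection{Optimality conditions}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(\Omega)$, and $\|\cdot\|_2$ for the norm of $H^2$. The energy norm $\tri v\tri=(\mu\|\nabla v\|^2+\sigma\|v\|^2)^{1/2}$ is equivalent to $\|\nabla v\|$ on $H^1_0$. Set
\[
\alpha(v,\chi)=\mu(\nabla v,\nabla\chi)+\beta(v,\chi),\qquad \beta(v,\chi)=(\bfb\cdot\nabla v+\sigma v,\chi).
\]
Integration by parts and Poincar\'e's inequality give, for $v,\chi\in H^1_0$ and uniformly in time,
\begin{equation}\label{beta}
\beta(v,v)\ge0,\qquad |\beta(v,\chi)|+|\beta(\chi,v)|\le C\|\nabla v\|\,\|\chi\|.
\end{equation}
From now on $(y,u)$ is the optimal pair. Together with the co-state $p$, it is characterized by $y(0)=y^0$, $p(T)=0$ and
\begin{alignat}{2}
(y_t,v)+\alpha(y,v)&=(Bu+G,v)&\qquad&\forall v\in H^1_0,\label{oy}\\
-(p_t,v)+\alpha(v,p)&=(y-y_d,v)&&\forall v\in H^1_0,\label{op}\\
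(\lambda u+B^*p,\psi-u)&\ge0&&\forall\psi\in\Uad,\label{ou}
\end{alignat}
see \cite[Chapter III]{Lions}. For the error estimates we assume, as in \cite[Section 1.3]{P}, that
\begin{equation}\label{reg}
y,\,p\in H^1(0,T;H^2\cap H^1_0)\cap H^2(0,T;L^2).
\end{equation}
By continuity, \eqref{oy}--\eqref{ou} then hold at every $t\in[0,T]$.

\subsection{Finite element method}

Let $\Th$ be a triangulation of $\Omega$ with mesh size $h$, and let $\Sh\subset H^1_0$ consist of the continuous piecewise linear functions that vanish on $\partial\Omega$. The nodes, including those on $\partial\Omega$, are $Z_i$, with hat functions $\phi_i$, and $v_i=v(Z_i)$. For $N\ge1$ put $k=T/N$, $t^n=nk$ and $\db v^n=(v^n-v^{n-1})/k$. A superscript $n$ on a function of time, or on $\alpha$ or $\beta$, means evaluation at $t^n$. The AFC scheme, stated in \eqref{dy}--\eqref{du}, produces approximations $Y^n,P^n\in\Sh$ and $U^n\in\Uad$ of $y^n,p^n$ and $u^n$.

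\subsection{Contributions and outline of the paper}

Assume \eqref{reg}, quasi-uniform meshes and $\|Y^0-y^0\|=\mathcal{O}(h^2)$. The estimates in question are
\begin{align}
\max_{1\le n\le N}\big(\|Y^n-y^n\|+\|P^{n-1}-p^{n-1}\|+\|U^n-u^n\|\big)&\le C(k+h^2),\label{E1}\\
\max_{1\le n\le N}\big(\tri Y^n-y^n\tri+\tri P^{n-1}-p^{n-1}\tri\big)&\le C(k+h),\label{E2}\\
\Big(k\sum_{n=1}^N\big(\tri Y^n-y^n\tri^2+\tri P^{n-1}-p^{n-1}\tri^2\big)\Big)^{1/2}&\le C(k+h^2).\label{E3}
\end{align}
Constants are independent of $k$ and $h$ but, as in \cite{P}, depend on $\mu^{-1}$. In \cite{P} these estimates are stated for small $k,h$ with $k=\mathcal{O}(h)$. That condition is used there in the two-sided sense $k\simeq h$: the proof of \cite[Lemma 3.4]{P} bounds $h/k$ by a constant. For small $h$, we prove \eqref{E1} and \eqref{E2} for every $k$, and \eqref{E3} whenever $h/k$ is bounded. Without the last condition \eqref{E3} is false, see Remark \ref{rem:sharp}.

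The proof in \cite{P} introduces a second nonlinear scheme, driven by the exact control. It estimates the error of that scheme and then compares the two nonlinear solutions. This requires solvability of the second scheme and Lipschitz estimates for the limited convective and mass fluxes. The estimate for the mass fluxes contributes a factor $h^2/k$.

We avoid these steps by comparing the discrete solution directly with the Ritz projection of the exact one. The point is that the limited mass term is non-negative when it is tested with the difference quotient of the error. This gives a first order bound for that quotient, and hence a second order bound for the mass term, whatever the mass correction factors are. The whole stabilization is then a residual in the Galerkin optimality system. Stability of that system gives $\E\le C(k+h^2+h\E)$ for the total error $\E$, and the last term is absorbed.

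The individual tools are known. The Ritz projection and the two energy arguments are classical \cite{Thomee}, as is the cross-testing of the state and co-state equations \cite{Hinze,MV}; all of them also appear in \cite{P}. For the stability of optimality systems under perturbations, see, e.g., \cite{MT}. The consistency bound of Lemma \ref{lem:cons} is essentially \cite[Lemma 2.3]{P}, taken there from \cite{CP}, and the comparison with local affine functions behind it goes back to \cite{BBK,BJKR}. We prove it directly from the nodal sums that define the limiter.

Section \ref{sec:afc} describes the limiter and proves the consistency bound. Section \ref{sec:fd} completes the proof of \eqref{E1}--\eqref{E3}. Section \ref{sec:ex}, which that proof does not use, treats existence and uniqueness.

\section{Algebraic flux correction}\label{sec:afc}

\subsection{Mesh assumptions}

The following is assumed throughout. No acuteness condition is needed.

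\begin{assumption}\label{ass:mesh}
The triangulations are conforming, shape regular and quasi-uniform. Thus every triangle contains a disc of radius $\varrho h$, with $\varrho>0$ fixed.
\end{assumption}

We write $j\sim i$ if $Z_iZ_j$ is an edge, and $\sum_{i<j}$ for a sum over the edges. Let $\omega_i$ be the union of the triangles containing $Z_i$, and let $\widetilde\omega_i\subset\overline\Omega$ be its convex hull. The number of neighbors of a node and the overlap of the sets $\widetilde\omega_i$ are bounded in terms of $\varrho$. If $v$ is affine on a triangle $K$ with edge $Z_iZ_j$, and $\chi\in\Sh$, then
\begin{equation}\label{edge}
|v_i-v_j|\le C\|\nabla v\|_{L^2(K)},\qquad \sum_{i<j}(\chi_i-\chi_j)^2\le C\|\nabla\chi\|^2,\qquad \|\nabla\chi\|\le Ch^{-1}\|\chi\|.
\end{equation}
The Ritz projection $R_h:H^1_0\to\Sh$ is given by $(\nabla(w-R_hw),\nabla\chi)=0$ for all $\chi\in\Sh$. For $w\in H^2\cap H^1_0$ it satisfies, see \cite[Chapter 1]{Thomee},
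\begin{equation}\label{ritz}
\|\nabla R_hw\|\le\|\nabla w\|,\qquad \|w-R_hw\|+h\|\nabla(w-R_hw)\|\le Ch^2\|w\|_2.
\end{equation}

\subsection{Correction factors}

The scheme uses the limiter of \cite{BJK17,BJKR}, which we write with all nodal quantities non-negative. Its inputs are edge weights $c_{ij}=c_{ji}\ge0$, a function $v$ that determines the fluxes $f_{ij}=c_{ij}(v_i-v_j)$, and a function $\tilde v$ that determines the bounds. With $x_+=\max\{x,0\}$, define at an interior node
\[
\sP_i^\pm(v)=\sum_{j\sim i}(\pm f_{ij})_+,\qquad
\sQ_i^\pm(\tilde v)=\gamma_i\Big(\sum_{j\sim i}c_{ij}\Big)\max_{j\sim i}\big(\pm(\tilde v_j-\tilde v_i)\big)_+,\qquad
\gamma_i=\frac{\max_{j\sim i}|Z_i-Z_j|}{\operatorname{dist}(Z_i,\partial\widetilde\omega_i)}.
\]
Assumption \ref{ass:mesh} gives $\gamma_i\le C$. Let $\sR_i^\pm=\min\{1,\sQ_i^\pm/\sP_i^\pm\}$, with $\sR_i^\pm=1$ if $\sP_i^\pm=0$ or $Z_i\in\partial\Omega$. The correction factors are
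\begin{equation}\label{lim}
\sa_{ij}(c;v,\tilde v)=\min\{\sR_i^\pm,\sR_j^\mp\}\quad\text{if }\pm f_{ij}>0,\qquad \sa_{ij}(c;v,\tilde v)=1\quad\text{if }f_{ij}=0.
\end{equation}
They are symmetric and lie in $[0,1]$. The rejected part of the fluxes defines
\[
D_c(v,\tilde v;\chi)=\sum_{i<j}\big(1-\sa_{ij}(c;v,\tilde v)\big)f_{ij}\,(\chi_i-\chi_j).
\]
Three sets of weights occur. With $\tau^n_{ij}=(\bfb^n\cdot\nabla\phi_j,\phi_i)$, they are
\[
m_{ij}=(\phi_i,\phi_j)\le Ch^2,\qquad d^n_{ij}=\max\{\tau^n_{ij},0,\tau^n_{ji}\}\le Ch,\qquad \widehat d^{\,n}_{ij}=\max\{-\tau^n_{ij},0,-\tau^n_{ji}\}\le Ch.
\]
The spatial stabilization of the state equation is
\[
s^n(v;\chi)=D_{d^n}(v,v;\chi)+\sigma\sum_{i<j}m_{ij}(v_i-v_j)(\chi_i-\chi_j),
\]
where the last sum is the lumped $L^2$ inner product of $v$ and $\chi$ minus the exact one. Replacing $d^n$ by $\widehat d^{\,n}$ gives the stabilization $\widehat s^{\,n}$ of the co-state equation.

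\subsection{An auxiliary result}

\begin{lemma}\label{lem:cons}
For $v,\chi\in\Sh$ and $w\in H^2$,
\[
|s^n(v;\chi)|+|\widehat s^{\,n}(v;\chi)|\le Ch\big(\|\nabla(v-w)\|+h\|w\|_2\big)\|\nabla\chi\|.
\]
\end{lemma}

\begin{proof}
By \eqref{edge}, the term containing $\sigma$ is at most $Ch^2\|\nabla v\|\|\nabla\chi\|$, which suffices. It remains to bound $D_c(v,v;\chi)$ for weights $c_{ij}\le Ch$.

Let $Z_i$ be an interior node and $L$ an affine function. The maximum of $\pm L$ over $\widetilde\omega_i$ is attained at a neighbor of $Z_i$. Hence, for $j\sim i$,
\[
|L_i-L_j|\le\gamma_i\,|\nabla L|\operatorname{dist}(Z_i,\partial\widetilde\omega_i)\le\gamma_i\max_{l\sim i}\big(\pm(L_l-L_i)\big),
\]
so that $\sP_i^\pm(L)\le\sQ_i^\pm(L)$. This is the linearity preservation of \cite{BJK17}. Since positive parts and maxima are $1$-Lipschitz,
\[
(1-\sR_i^\pm)\sP_i^\pm(v)=\big(\sP_i^\pm(v)-\sQ_i^\pm(v)\big)_+
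\le|\sP_i^\pm(v)-\sP_i^\pm(L)|+|\sQ_i^\pm(v)-\sQ_i^\pm(L)|
\le Ch\|\nabla(v-L)\|_{L^2(\omega_i)}.
\]
Take for $\nabla L$ the mean of $\nabla w$ over $\widetilde\omega_i$. The Poincar\'e constant of a convex set is at most its diameter \cite{PW}, so the right side is at most $Ch\,\delta_i$, where
\[
\delta_i=\|\nabla(v-w)\|_{L^2(\omega_i)}+h\|w\|_{H^2(\widetilde\omega_i)}.
\]
If $\pm f_{ij}>0$, then $|f_{ij}|$ is a summand of $\sP_i^\pm$ and of $\sP_j^\mp$, while a boundary endpoint has $\sR^\pm=1$. Thus \eqref{lim} gives $(1-\sa_{ij})|f_{ij}|\le Ch(\delta_i+\delta_j)$ on every edge. The Cauchy--Schwarz inequality, \eqref{edge} and bounded overlap complete the proof.
\end{proof}

\section{Fully--discrete scheme}\label{sec:fd}

Given $Y^0\in\Sh$ and $P^N=0$, the scheme of \cite[Section 3]{P} asks for $Y^n,P^{n-1}\in\Sh$ and $U^n\in\Uad$, $1\le n\le N$, such that for all $\chi\in\Sh$ and $\psi\in\Uad$,
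\begin{align}
(\db Y^n,\chi)+\alpha^n(Y^n,\chi)+s^n(Y^n;\chi)+m^n(\db Y^n,\chi)&=(BU^n+G^n,\chi),\label{dy}\\
-(\db P^n,\chi)+\alpha^n(\chi,P^{n-1})+\widehat s^{\,n}(P^{n-1};\chi)-\widehat m^n(\db P^n,\chi)&=(Y^n-y_d^n,\chi),\label{dp}\\
(\lambda U^n+B^*P^{n-1},\psi-U^n)&\ge0.\label{du}
\end{align}
The limited mass term is
\[
m^n(v,\chi)=\sum_{i<j}m_{ij}(1-a^n_{ij})(v_i-v_j)(\chi_i-\chi_j),\qquad a^n_{ij}=\sa_{ij}(m;Y^n-Y^{n-1},Y^n),
\]
and $\widehat m^n$ is defined likewise with the factors $\sa_{ij}(m;P^{n-1}-P^n,P^{n-1})$. In this section we fix a solution, so that $m^n$ and $\widehat m^n$ are bilinear forms on $\Sh$. We use only that their factors lie in $[0,1]$. By \eqref{edge}, this gives
\begin{equation}\label{mass}
m^n(v,v)\ge0,\qquad |m^n(v,\chi)|\le Ch^2\|\nabla v\|\,\|\nabla\chi\|\le Ch\|v\|\,\|\nabla\chi\|,
\end{equation}
and the same for $\widehat m^n$.

For sequences of functions $v^n$ and of linear functionals $r^n$ on $\Sh$, put $v_-^n=v^{n-1}$ and
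\[
\|v\|_{\ell^2}^2=k\sum_{n=1}^N\|v^n\|^2,\qquad \|r\|_*^2=k\sum_{n=1}^N\sup_{0\ne\chi\in\Sh}\frac{|r^n(\chi)|^2}{\|\nabla\chi\|^2}.
\]
We shall use the elementary inequality $2(\db v^n,v^n)\ge\db\|v^n\|^2$.

\subsection{Residual estimates for the state and co-state equations}

The first lemma shows that the error of a flux-corrected equation solves the Galerkin equation up to a residual that carries an extra factor $h$.

\begin{lemma}\label{lem:res}
Let $w\in H^1(0,T;H^2\cap H^1_0)$ and $g^n\in L^2$. Let $W^n\in\Sh$ satisfy $\|W^0-w^0\|\le C_0h^2$ and, for $1\le n\le N$ and $\chi\in\Sh$,
\begin{equation}\label{one}
(\db(W^n-w^n),\chi)+\alpha^n(W^n-w^n,\chi)+s^n(W^n;\chi)+m^n(\db W^n,\chi)=(g^n,\chi).
\end{equation}
Put $\theta^n=W^n-R_hw^n$, and define the residual $z^n$ by
\begin{equation}\label{gal}
(\db\theta^n,\chi)+\alpha^n(\theta^n,\chi)=(g^n,\chi)+z^n(\chi).
\end{equation}
Then, with $C$ depending also on $C_0$ and $\|w\|_{H^1(0,T;H^2)}$,
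\begin{equation}\label{res}
h^{-1}\|z\|_*+\max_{0\le n\le N}\|\nabla\theta^n\|\le C\big(h+\|g\|_{\ell^2}+\|\nabla\theta\|_{\ell^2}\big).
\end{equation}
The same holds if $\beta^n$, $s^n$, $m^n$ are replaced by any forms that satisfy \eqref{beta}, the bound of Lemma \ref{lem:cons} and \eqref{mass}, respectively, uniformly in $n$.
\end{lemma}

\begin{proof}
Let $\rho^n=w^n-R_hw^n$. By \eqref{one} and the definition of $R_h$, we have $z^n(\chi)=I^n(\chi)-m^n(\db\theta^n,\chi)$, where
\[
I^n(\chi)=(\db\rho^n,\chi)+\beta^n(\rho^n,\chi)-s^n(W^n;\chi)-m^n(R_h\db w^n,\chi).
\]
Set $X_n=\|\nabla\theta^n\|+h\|w^n\|_2+h\|\db w^n\|_2$. From \eqref{ritz}, \eqref{beta}, Lemma \ref{lem:cons} and \eqref{mass},
\begin{equation}\label{Iz}
|I^n(\chi)|\le ChX_n\|\nabla\chi\|\le CX_n\|\chi\|,\qquad |z^n(\chi)|\le Ch\big(X_n+\|\db\theta^n\|\big)\|\nabla\chi\|.
\end{equation}
Take $\chi=\db\theta^n$ in \eqref{gal}. Since $m^n(\chi,\chi)\ge0$ and $|\beta^n(\theta^n,\chi)|\le CX_n\|\chi\|$, Young's inequality gives
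\[
\|\db\theta^n\|^2+\mu\,\db\|\nabla\theta^n\|^2\le\big(\|g^n\|+CX_n\big)^2.
\]
We have $\|\nabla\theta^0\|\le Ch^{-1}\|\theta^0\|\le Ch$. Also $k\sum_n\|\db w^n\|_2^2\le\int_0^T\|w_t\|_2^2\,dt$, so $k\sum_nX_n^2\le C(h^2+\|\nabla\theta\|_{\ell^2}^2)$. Summation over $n$ therefore bounds $\|\db\theta\|_{\ell^2}+\max_n\|\nabla\theta^n\|$ by the right side of \eqref{res}. The bound for $z$ now follows from \eqref{Iz}.
\end{proof}

\subsection{Stability of the Galerkin optimality system}

The second lemma involves no stabilization terms.

\begin{lemma}\label{lem:stab}
Let $\theta^n,\eta^n\in\Sh$ with $\eta^N=0$, let $e^n,\zeta^n\in L^2$, and let $r^n,\widehat r^{\,n}$ be linear functionals on $\Sh$. Suppose that for $1\le n\le N$ and $\chi\in\Sh$,
\begin{align}
(\db\theta^n,\chi)+\alpha^n(\theta^n,\chi)&=(Be^n,\chi)+r^n(\chi),\label{s1}\\
-(\db\eta^n,\chi)+\alpha^n(\chi,\eta^{n-1})&=(\theta^n,\chi)+\widehat r^{\,n}(\chi),\label{s2}\\
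\lambda\|e^n\|^2&\le-(Be^n,\eta^{n-1}+\zeta^n).\label{s3}
\end{align}
Then $\E\le C\delta$, where
\begin{align*}
\E&=\max_{0\le n\le N}\big(\|\theta^n\|+\|\eta^n\|\big)+\max_{1\le n\le N}\|e^n\|+\|\nabla\theta\|_{\ell^2}+\|\nabla\eta_-\|_{\ell^2},\\
\delta&=\|\theta^0\|+\|r\|_*+\|\widehat r\|_*+\max_{1\le n\le N}\|\zeta^n\|.
\end{align*}
\end{lemma}

\begin{proof}
Test \eqref{s1} with $\theta^n$ and \eqref{s2} with $\eta^{n-1}$. Use $\alpha^n(\chi,\chi)\ge\mu\|\nabla\chi\|^2$ and the inequalities of Poincar\'e and Young, and sum forward and backward in time, respectively. This gives
\[
\max_n\|\theta^n\|+\|\nabla\theta\|_{\ell^2}\le C(\delta+\|e\|_{\ell^2}),\qquad
\max_n\|\eta^n\|+\|\nabla\eta_-\|_{\ell^2}\le C(\delta+\|\theta\|_{\ell^2}).
\]
By \eqref{s3}, $\|e^n\|\le C(\|\eta^{n-1}\|+\delta)$. Hence $\E\le C(\delta+\|e\|_{\ell^2})$.

Next test \eqref{s1} with $\eta^{n-1}$ and \eqref{s2} with $\theta^n$, and subtract. The forms $\alpha^n$ cancel, leaving
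\[
k^{-1}\big[(\theta^n,\eta^n)-(\theta^{n-1},\eta^{n-1})\big]=(Be^n,\eta^{n-1})-\|\theta^n\|^2+r^n(\eta^{n-1})-\widehat r^{\,n}(\theta^n).
\]
Summing, and using \eqref{s3} and $\eta^N=0$, we find
\[
\lambda\|e\|_{\ell^2}^2\le(\theta^0,\eta^0)+k\sum_{n=1}^N\big[r^n(\eta^{n-1})-\widehat r^{\,n}(\theta^n)-(Be^n,\zeta^n)\big]\le C\delta\E.
\]
Thus $\E\le C(\delta+\sqrt{\delta\E})$, which implies $\E\le C\delta$.
\end{proof}

\subsection{Error estimates for the state, co-state and control variables}

\begin{theorem}\label{thm:main}
Let \eqref{reg} and Assumption \ref{ass:mesh} hold, and let $\|Y^0-y^0\|\le C_0h^2$. There are $h_0,C>0$, depending only on the data, $\varrho$, $C_0$ and the norms in \eqref{reg}, with the following property. For $h\le h_0$ and any $k=T/N$, every solution of \eqref{dy}--\eqref{du} satisfies \eqref{E1}, \eqref{E2} and
\begin{equation}\label{E4}
\Big(k\sum_{n=1}^N\big(\tri Y^n-R_hy^n\tri^2+\tri P^{n-1}-R_hp^{n-1}\tri^2\big)\Big)^{1/2}\le C(k+h^2).
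\end{equation}
If $h\le C_1k$, it also satisfies \eqref{E3}, with a constant that depends in addition on $C_1$.
\end{theorem}

\begin{proof}
Put
\[
\theta^n=Y^n-R_hy^n,\qquad \eta^n=P^n-R_hp^n,\qquad e^n=U^n-u^n,\qquad \zeta^n=R_hp^{n-1}-p^n,
\]
and define $\E$ as in Lemma \ref{lem:stab}. Note that $\eta^N=0$. Adding \eqref{du} with $\psi=u^n$ to \eqref{ou} at $t^n$ with $\psi=U^n$ gives \eqref{s3}.

Subtract \eqref{oy} at $t^n$ from \eqref{dy}. The result is \eqref{one} with $W=Y$, $w=y$ and
\[
g^n=Be^n+\xi^n,\qquad \xi^n=y_t^n-\db y^n.
\]
Subtracting \eqref{op} at $t^n$ from \eqref{dp} gives
\[
-(\db(P^n-p^n),\chi)+\alpha^n(\chi,P^{n-1}-p^{n-1})+\widehat s^{\,n}(P^{n-1};\chi)-\widehat m^n(\db P^n,\chi)=(\theta^n+\widehat\xi^{\,n},\chi),
\]
where, with $A_n^*v=-\mu\Delta v-\ddiv(\bfb^nv)+\sigma v$,
\[
\widehat\xi^{\,n}=(R_hy^n-y^n)+(\db p^n-p_t^n)+kA_n^*\db p^n.
\]
This is \eqref{one} at step $j=N-n+1$ for $W^j=P^{N-j}$ and $w(t)=p(T-t)$, with the arguments of $\beta$ interchanged. The interchange preserves \eqref{beta}. By Taylor's formula, \eqref{reg} and \eqref{ritz},
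\begin{equation}\label{trunc}
\|\xi\|_{\ell^2}+\|\widehat\xi\|_{\ell^2}+\max_n\|\zeta^n\|+\|\theta^0\|\le C(k+h^2).
\end{equation}

Apply Lemma \ref{lem:res} to both equations. We obtain \eqref{s1} and \eqref{s2} with $r^n=(\xi^n,\cdot)+z^n$ and $\widehat r^{\,n}=(\widehat\xi^{\,n},\cdot)+\widehat z^{\,n}$, where
\begin{equation}\label{both}
h^{-1}\big(\|z\|_*+\|\widehat z\|_*\big)+\max_n\big(\|\nabla\theta^n\|+\|\nabla\eta^n\|\big)\le C(k+h+\E).
\end{equation}
Lemma \ref{lem:stab}, \eqref{trunc} and \eqref{both} now give
\[
\E\le C(k+h^2+h\E).
\]
Hence $\E\le C(k+h^2)$ for $h\le h_0$. This contains \eqref{E4} and, with \eqref{ritz}, gives \eqref{E1}. Inserting it in \eqref{both} and using \eqref{ritz} gives \eqref{E2}. Finally, \eqref{E2} implies \eqref{E3} if $h\le C_1k$.
\end{proof}

\begin{remark}\label{rem:sharp}
No piecewise linear approximation can satisfy \eqref{E3} in general unless $h/k$ stays bounded. Let $\bfb$ be constant, $\sigma>0$ and $\mathsf{u_a}<0<\mathsf{u_b}$. Take $v\in C_c^\infty(\Omega)$ equal to $|x|^2/2$ on a disc. Then $y=tv$, $p=u=0$ solve \eqref{oy}--\eqref{ou} with $y^0=0$, $y_d=y$ and $G$ given by \eqref{state}. On a triangle $K$ inside the disc, $\nabla y^n=t^nx$ while $\nabla Y^n$ is constant, so $\|\nabla(Y^n-y^n)\|_{L^2(K)}^2\ge c(t^n)^2h^4$. For small $h$ there are at least $ch^{-2}$ such triangles. The left side of \eqref{E3} is therefore at least $ch$, and \eqref{E3} forces $h\le Ck$ as $h\to0$.
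\end{remark}

\begin{remark}
The proof is unchanged if $B$ depends continuously on time and $B(t^n)$ is used at step $n$. One may also evaluate $\bfb$ at $t^{n-1}$ in \eqref{dp}. In that case subtract \eqref{op} at $t^{n-1}$, which gives
\[
\widehat\xi^{\,n}=(R_hy^n-y^{n-1})-k\db y_d^n+(\db p^n-p_t^{n-1})
\]
and preserves \eqref{trunc}. The functional $\widehat r^{\,n}$ gains the term $((\bfb^n-\bfb^{n-1})\cdot\nabla\chi,\eta^{n-1})$, whose norm $\|\cdot\|_*$ is at most $Ck\E$. So the theorem holds for this variant when $k$ is also small.
\end{remark}

\section{Existence and uniqueness for the nonlinear problem}\label{sec:ex}

Lemma \ref{lem:stab} also gives solvability, which is the subject of \cite[Theorem 4.1]{P}. The argument there requires $(k+h)^2/k$ to be small, and this implies our condition for uniqueness. Only in this section do we need Lipschitz continuity of the limited fluxes. For earlier estimates of this kind and their use in fixed point arguments, see \cite{BBK,BJK16,JK,P}.

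\begin{lemma}\label{lem:lip}
For $v,\tilde v,w,\tilde w,\chi\in\Sh$ and $\bar c=\max c_{ij}$,
\[
|D_c(v,\tilde v;\chi)-D_c(w,\tilde w;\chi)|\le C\bar c\,\big(\|\nabla(v-w)\|+\|\nabla(\tilde v-\tilde w)\|\big)\|\nabla\chi\|.
\]
\end{lemma}

\begin{proof}
The function $F(f,g,q)=\min\{f,fq/(f+g)\}$, with $F=0$ for $f=0$, is continuous on $[0,\infty)^3$. The second entry is the smaller one only if $q<f+g$, and there its partial derivatives lie in $[-1,1]$. So $F$ is $1$-Lipschitz in each variable. Put $F_{ij}^\pm=\sR_i^\pm(\pm f_{ij})_+$. Then
\[
\sa_{ij}f_{ij}=\min\{F_{ij}^+,F_{ji}^-\}-\min\{F_{ij}^-,F_{ji}^+\}.
\]
At an interior node $F_{ij}^\pm=F\big((\pm f_{ij})_+,\sP_i^\pm-(\pm f_{ij})_+,\sQ_i^\pm\big)$, and at a boundary node $F_{ij}^\pm=(\pm f_{ij})_+$. Hence, on passing from $(v,\tilde v)$ to $(w,\tilde w)$, the number $(1-\sa_{ij})f_{ij}$ changes by at most
\[
C\bar c\,\big(\|\nabla(v-w)\|_{L^2(\omega_i\cup\omega_j)}+\|\nabla(\tilde v-\tilde w)\|_{L^2(\omega_i\cup\omega_j)}\big).
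\]
Sum over the edges and use \eqref{edge}.
\end{proof}

\begin{theorem}\label{thm:ex}
Under Assumption \ref{ass:mesh}, the scheme \eqref{dy}--\eqref{du} has a solution for all $k$, $h$ and $Y^0\in\Sh$. There is $c_0>0$, independent of $k$ and $h$, such that the solution is unique if $h+h^2/k\le c_0$.
\end{theorem}

\begin{proof}
Let $\nu\in[0,1]$ and $V=(Y^n,P^{n-1})_{n=1}^N\in\Sh^{2N}$. Evaluate the four stabilization terms in \eqref{dy}--\eqref{dp} at $V$, multiply them by $\nu$, and regard them as given functionals of $\chi$. What results is the optimality system of a strictly convex quadratic problem over $\Uad^N$: the functionals add a source to the state equation and a linear term to the cost. Let $\mathcal{F}_\nu(V)$ be the state and co-state of its unique solution. The fixed points of $\mathcal{F}_1$ are the solutions of the scheme.

The difference of two such systems satisfies \eqref{s1}--\eqref{s3} with $\theta^0=0$ and $\zeta=0$. Moreover $m^n(\db Y^n,\chi)=k^{-1}D_m(Y^n-Y^{n-1},Y^n;\chi)$, and similarly for the co-state. By Lemmas \ref{lem:stab} and \ref{lem:lip}, $\mathcal{F}_\nu(V)$ is continuous in $(\nu,V)$, and $\mathcal{F}_1$ has Lipschitz constant at most $C(h+h^2/k)$ in the norm $\|\nabla Y\|_{\ell^2}+\|\nabla P_-\|_{\ell^2}$. So $\mathcal{F}_1$ is a contraction if $h+h^2/k$ is small.

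For arbitrary $k$ and $h$, let $V=\mathcal{F}_\nu(V)$, and test the two equations with $Y^n$ and $P^{n-1}$. The form $\alpha^n$ and all stabilization forms are non-negative on the diagonal. By \eqref{mass} and \eqref{edge},
\[
\|Y^n\|\le C\|Y^{n-1}\|+k\|BU^n+G^n\|,\qquad \|P^{n-1}\|\le C\|P^n\|+k\|Y^n-y_d^n\|.
\]
As $\Uad$ is bounded, these fixed points are bounded uniformly in $\nu$. Since $\mathcal{F}_0$ is constant, homotopy invariance of the Brouwer degree gives a fixed point of $\mathcal{F}_1$.
\end{proof}

\section{Conclusions}

For solutions with the regularity \eqref{reg} and fine quasi-uniform meshes, the error estimates of \cite{P} follow from three facts: the convective limiter is inactive on affine functions, the limited mass term is non-negative with weights $\mathcal{O}(h^2)$, and the Galerkin optimality system is stable. The bounds \eqref{E1} and \eqref{E2} need no relation between $k$ and $h$, and they hold for any mass correction factors in $[0,1]$. As in \cite{P}, the estimates are not uniform as $\mu\to0$.

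\end{document}
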